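# The Optimal Contraction Rate of Layer-wise Non-convex Cuts in Semidefinite Neural Network Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite program (SDP) relaxations for neural network (NN) verification are loose because they drop a rank-one condition at each layer. Lan, Zheng, and Lomuscio proposed restoring part of this condition with one non-convex cut per layer. We determine how much such cuts can achieve. For every ReLU network of width $n$, we construct $k$ cuts per layer that contract the violation of the rank-one condition at the rate $\cos(\pi/\lceil n/k\rceil)$ per layer, relative to the spectral norms of the weights. We prove that this rate is asymptotically optimal. On random orthogonal networks of depth $L$, with activation bounds from linear bound propagation and $k=o(n)$, the best cuts leave a normalised relaxation gap of $\exp(-(1+o(1))\pi^2k^2L/(2n^2))$, up to absolute constant factors. In particular, $n^2$ cuts placed one per layer improve the gap by at most a constant factor, whereas $n$ cuts on the input close it.

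## Introduction

NN verification asks whether a network meets a specification on every input in a given set. Incomplete verifiers answer by optimising over a relaxation of the network, so their power depends on the relaxation gap. Linear program (LP) relaxations of single neurons (Ehlers 2017) are cheap but face a known barrier (Salman et al. 2019). SDP relaxations (Raghunathan, Steinhardt, and Liang 2018) also track products of neurons. `LayerSDP` (Batten et al. 2021) does so with one matrix for each pair of consecutive layers.

SDP relaxations are tight in some shallow cases (Zhang 2020; Azuma, Kim, and Yamashita 2025) but deteriorate with depth (Zhang 2020). Their value on random networks has been bounded through the norms of the weights (Soletskyi and Dalrymple 2024). They can be strengthened by convex constraints (Lan, Zheng, and Lomuscio 2022; Zhang et al. 2026), or by non-convex cuts that impose the rank-one condition along one direction. Luo, Bai, and Peng (2019) use the direction of the objective. Ma and Sojoudi (2020) generate directions sequentially and study exactness in the limit. Lan, Zheng, and Lomuscio (2023) attach one cut to each matrix of `LayerSDP`, with the aim of enforcing the rank conditions throughout the network. They show that the bound does not get worse. To our knowledge, no quantitative guarantee or limitation is known for this design.

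In this paper we ask: *how fast can a fixed number of cuts per layer drive the matrices towards rank one, if the cut vectors are chosen as well as possible?* Since $k$ cuts remove $k$ of the $n$ directions of a layer, one might expect each layer to remove a fraction $k/n$ of the excess variance. The correct worst-case fraction is $(\pi k/n)^2$.

We give an algorithm that attains this rate on every network (Theorem 2). We then show that no choice of cuts does better on random orthogonal networks, even in the constant $\pi^2$, and that the same rate governs their relaxation gap (Theorem 3). The results are theoretical and concern the strength of the relaxation. We do not give a faster method for solving it.

## Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the element-wise product, and $\mathbf 1_J$ for the indicator vector of a set $J$.

We consider networks with $n_0$ inputs and $L$ hidden layers of width $n$. The verification problem is

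$$
\begin{aligned}
\gamma^*:=\min\ & c^\mathsf{T}x_L+c_0\\
\text{subject to }\ & x_i=\mathrm{ReLU}(W_{i-1}x_{i-1}+b_{i-1}),\ 1\le i\le L,\qquad \|x_0-\bar x\|_\infty\le\epsilon .
\end{aligned}\tag{1}
$$

We set $R=\epsilon\sqrt{n_0}$ and $\sigma_i=\prod_{m<i}\|W_m\|$.

Let $\hat l_i,\hat u_i$ be valid pre-activation bounds, with $l_i=\mathrm{ReLU}(\hat l_i)$ and $u_i=\mathrm{ReLU}(\hat u_i)$. Let $[l_0,u_0]$ be the input box. The triangle relaxation replaces $x_i=\mathrm{ReLU}(z_i)$ by

$$\mathrm{ReLU}(z_i)\le x_i\le \mathrm{ch}_i(z_i),\tag{2}$$

where $\mathrm{ch}_i$ is the element-wise chord of ReLU over $[\hat l_i,\hat u_i]$. We call the bounds *LP-type* if each $[\hat l_i,\hat u_i]$ contains the range of $W_{i-1}x_{i-1}+b_{i-1}$ over the relaxation (2) of the preceding layers. Interval arithmetic and single-neuron linear bound propagation give such bounds (Salman et al. 2019).

## Layer SDP Relaxations with Non-convex Cuts

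**Convex Layer SDP Relaxation.** `LayerSDP` replaces $\mathbf x_i\mathbf x_i^\mathsf{T}$, where $\mathbf x_i=(1,x_i,x_{i+1})$, by a matrix $P_i\succeq0$ with top-left entry 1. Consecutive matrices agree where they overlap. Such families are exactly the moment matrices of sequences of square-integrable random vectors $X_0,\dots,X_L$: given the $P_i$, take a Gaussian Markov chain with these moments. With $Z_i=W_{i-1}X_{i-1}+b_{i-1}$, $\mu_i=\mathbb EX_i$ and $\nu_i=\mathbb EZ_i$, the relaxation minimises $c^\mathsf{T}\mu_L+c_0$ subject to

$$\mu_i\ge0,\quad \mu_i\ge\nu_i,\quad \mathbb E[X_i\odot(X_i-Z_i)]=0,\qquad 1\le i\le L,\tag{3a}$$

$$\mathbb E[(X_i-l_i)\odot(u_i-X_i)]\ge0,\qquad 0\le i\le L,\tag{3b}$$

$$\mu_i\le \mathrm{ch}_i(\nu_i),\qquad 1\le i\le L.\tag{3c}$$

**Non-convex Cuts.** Let $Y_i=X_i-\mu_i$. The cut of Lan, Zheng, and Lomuscio (2023) is $v^\mathsf{T}(P_i-\mathbf x_i\mathbf x_i^\mathsf{T})v=0$, where $\mathbf x_i$ now denotes the first column of $P_i$. It says that $v^\mathsf{T}(1,X_i,X_{i+1})$ has variance zero.

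A *$k$-cut system* $V$ consists of matrices $V_0,\dots,V_{L-1}$ with $k$ rows each. A sequence $Y$ *obeys* $V$ if

$$V_i\begin{bmatrix}Y_i\\ Y_{i+1}\end{bmatrix}=0\quad\text{almost surely},\qquad 0\le i<L.\tag{4}$$

Let $\gamma_V^*$ be the optimal value under (3) and (4). The relaxation of Lan, Zheng, and Lomuscio is the case $k=1$. We study the gap and the *rank-one defect*

$$\mathrm{gap}(V)=\gamma^*-\gamma_V^*,\qquad \mathrm{def}_i(V)=\max\,(\mathbb E\|Y_i\|^2)^{1/2},$$

where the maximum is over (3) and (4). Every feasible $P_i$ has rank one exactly when $\mathrm{def}_i(V)=\mathrm{def}_{i+1}(V)=0$.

For a centred random sequence $Y$, define the *slack* of neuron $j$ in layer $i$ as

$$d_{ij}(Y)=\mathbb E\big[Y_{ij}\big((W_{i-1}Y_{i-1})_j-Y_{ij}\big)\big].$$

The next lemma restates the known geometry of (3a) (Raghunathan, Steinhardt, and Liang 2018; Zhang 2020).

**Lemma 1.** *Constraint* (3a) *is equivalent to*

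$$d_{ij}(Y)\ge0,\qquad \mu_{ij}=\tfrac12\Big(\nu_{ij}+\sqrt{\nu_{ij}^2+4d_{ij}(Y)}\Big).\tag{5}$$

*With $e_i=\mu_i-\mathrm{ReLU}(\nu_i)$, it implies*

$$\mathbb E\|Y_i\|^2\le\mathbb E\langle Y_i,W_{i-1}Y_{i-1}\rangle,\qquad \|e_i\|^2\le\sum_jd_{ij}(Y)\le\tfrac14\mathbb E\|W_{i-1}Y_{i-1}\|^2.\tag{6}$$

*Proof.* The equality in (3a) reads $\mu_{ij}(\mu_{ij}-\nu_{ij})=d_{ij}$, and the inequalities say that both factors are nonnegative. This gives (5), and hence $0\le e_{ij}\le\sqrt{d_{ij}}$. For (6), sum over $j$ and use $y(z-y)\le z^2/4$. □

Constraint (3b) gives $\mathbb E\|Y_0\|^2\le R^2$. By (6) and Cauchy–Schwarz, $\mathrm{def}_i\le\sigma_iR$ without any cuts. Also, $n_0$ cuts forcing $Y_0=0$ force every $Y_i=0$, so they close the gap.

## An Algorithm for Constructing the Cuts

**Cutting the Oldest Directions.** Algorithm 1 keeps an orthonormal basis of each layer as a queue. It cuts the first $k$ directions, moves them to the back, and carries the queue to the next layer.

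> **Algorithm 1: Constructing a $k$-cut system**
>
> **Input:** $W_1,\dots,W_{L-1}$ and $k$.
>
> 1. Set $Q_1=I$. Let $C$ be the permutation matrix such that $QC$ is $Q$ with its first $k$ columns moved to the end.
> 2. For $i=1,\dots,L-1$, compute a QR factorisation $W_iQ_iC=Q_{i+1}\Gamma_i$.
> 3. For $i=0,\dots,L-1$, set $V_i=[\,\mathbf 0,\ Q_{i+1}(:,1{:}k)^\mathsf{T}\,]$.
>
> **Output:** $V$.

The cost is $O(Ln^3)$ operations. The cuts do not depend on the input, the objective or the activation bounds.

The construction combines two classical ideas. As in a dead-beat observer (see, e.g., Tuna 2010), it makes the compressed dynamics nilpotent. A contraction whose $m$-th power vanishes has numerical radius at most $\cos(\pi/(m+1))$ (Haagerup and de la Harpe 1992). We need a layer-by-layer form of that inequality and prove it directly.

**Theorem 2.** *Let $p=\lceil n/k\rceil\ge3$ and $\rho=\cos(\pi/p)$. For every network and all valid bounds, the output of Algorithm 1 satisfies*

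$$\mathrm{def}_i(V)\le2\rho^{\,i-1}\sigma_iR\quad(0\le i\le L),\qquad \mathrm{gap}(V)\le R\sum_{i=1}^LK_i\sigma_i\rho^{\,i-2},$$

*where $K_i$ is the Lipschitz constant of the true map $f_i$ from layer $i$ to the objective.*

*Proof.* If some $W_m=0$, all later $Y_i$ vanish. For the other layers we divide $Y_i$ by $\sigma_i$, so we may assume $\|W_m\|=1$. For $1\le a\le p-1$, let

$$h_a=\frac{\sin((a-1)\pi/p)}{\sin(a\pi/p)}.$$

This sequence is increasing, with $h_1=0$, $h_2=1/(2\rho)$ and $h_{p-1}=2\rho$. It satisfies $h_a+1/h_{a+1}=2\rho$ for $a\le p-2$.

Split vectors of $\mathbb R^n$ into consecutive blocks of size $k$, numbered $0,\dots,p-1$; the last may be shorter. Put $\eta_i=Q_i^\mathsf{T}Y_i$. The cuts say that $\eta_i^{(0)}=0$. Define

$$\Phi_i=\sum_{a=1}^{p-1}h_a\,\mathbb E\|\eta_i^{(a)}\|^2,\qquad \zeta=Q_{i+1}^\mathsf{T}W_iY_i=\Gamma_iC^\mathsf{T}\eta_i.$$

The vector $C^\mathsf{T}\eta_i$ is $\eta_i$ shifted by $k$ places and padded with zeros. Since $\Gamma_i$ is an upper triangular contraction,

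$$\sum_{a'\ge a}\|\zeta^{(a')}\|^2\le\sum_{a'\ge a+1}\|\eta_i^{(a')}\|^2 .$$

In particular $\zeta^{(p-1)}=0$. Multiplying by $h_{a+1}-h_a$ and summing gives

$$\sum_{a=1}^{p-2}h_{a+1}\mathbb E\|\zeta^{(a)}\|^2\le\Phi_i.\tag{7}$$

By (6), the arithmetic–geometric mean inequality and (7),

$$2\rho\,\mathbb E\|\eta_{i+1}\|^2\le2\rho\sum_{a=1}^{p-2}\mathbb E\langle\eta_{i+1}^{(a)},\zeta^{(a)}\rangle\le\sum_{a=1}^{p-2}\frac{\mathbb E\|\eta_{i+1}^{(a)}\|^2}{h_{a+1}}+\rho^2\Phi_i .$$

This rearranges to $\Phi_{i+1}\le\rho^2\Phi_i$. The first inequality in the display, with Cauchy–Schwarz and (7), also gives $\mathbb E\|\eta_{i+1}\|^2\le\Phi_i/h_2=2\rho\Phi_i$. Since $\Phi_1\le2\rho R^2$, we obtain $\mathbb E\|Y_{i+1}\|^2\le4\rho^{2i}R^2$. For layers 0 and 1 the claim follows from $\mathrm{def}_i\le\sigma_iR$.

For the gap, return to the original scale. By (3b), $\mu_0$ lies in the input box, so $f_0(\mu_0)\ge\gamma^*$. Moreover $|f_i(\mu_i)-f_{i-1}(\mu_{i-1})|\le K_i\|e_i\|$, and (6) gives $\|e_i\|\le\rho^{i-2}\sigma_iR$. Summing over $i$ completes the proof. □

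For example, if $\|W_i\|\le\sqrt2$ and $4$ divides $n$, then $n/4$ cuts per layer keep the defect at most $2\sqrt2R$ at every depth. The bound without cuts is $2^{i/2}R$.

## Optimality of the Contraction Rate

We consider the orthogonal initialisation of Saxe, McClelland, and Ganguli (2014). Fix $\epsilon,\sigma>0$. Let $n_0=n$, let the biases be zero, and let the matrices $W_i/\sigma$ be independent and Haar orthogonal. Let $\bar x\in[-1,1]^n$ be deterministic.

We call $c\neq0$ *balanced* if the set $J=\{j:c_j\le-\|c\|/(2\sqrt n)\}$ has at least $n/4$ elements. A uniformly random direction is balanced with probability tending to one.

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ with the following property. Let $n\to\infty$, $1\le k=o(n)$ and $n/k\le L\le\exp(n^{1/5})$. With probability tending to one, for all LP-type bounds and all balanced $c$,*

$$C_1e^{-(1+o(1))\frac{\pi^2k^2L}{2n^2}}\ \le\ \inf_V\frac{\mathrm{gap}(V)}{\|c\|\sigma^LR}\ \le\ C_2e^{-(1-o(1))\frac{\pi^2k^2L}{2n^2}},$$

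*where $V$ ranges over all $k$-cut systems. The same bounds hold for $\inf_V\mathrm{def}_L(V)/(\sigma^LR)$. Algorithm 1 attains both upper bounds.*

The cuts may depend on the entire instance. The lower bound therefore applies to every method whose output is at most some $\gamma_V^*$, including the iterative algorithm of Lan, Zheng, and Lomuscio (2023).

**Corollary 4.** *In this setting, if $L=O(n^2/k^2)$, then no $k$-cut system reduces the gap of convex* `LayerSDP` *by more than a constant factor.*

The intuition is as follows. A direction can avoid all cuts for almost $n/k$ layers. The relaxation can move variance into this direction gradually, and move it out again before the direction is cut. The loss is quadratic in the speed of the transfer. The difficulty is to do this for arbitrary cuts while keeping the slack of every individual neuron nonnegative.

By homogeneity we take $\sigma=1$. From now on $n$ is large. Put $O_0=I$ and $O_i=W_{i-1}\cdots W_0$.

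**Properties of Random Weights.** Randomness enters only through the next lemma.

**Lemma 5.** *There is an absolute constant $q\in(0,1)$ such that, with probability tending to one:*

1) *For $i\ne i'$, the matrix $U=O_iO_{i'}^\mathsf{T}$ satisfies $\|U\odot U-\mathbf 1\mathbf 1^\mathsf{T}/n\|\le n^{-1/9}$.*

2) *The positive and negative parts of each row of each $W_i$ have $\ell_1$ norm at least $\sqrt n/4$, and $\|W_0\bar x\|_\infty\le n^{1/4}$.*

3) *Every sequence with $\mu_i=\mathrm{ReLU}(W_{i-1}\mu_{i-1})+e_i$ satisfies*

$$\|\mu_m\|\le2q^m\|\mu_0\|+2\sum_{i=1}^mq^{m-i}\|e_i\|.\tag{8}$$

*Proof.* We use Lévy's inequality (Ledoux 2001): a 1-Lipschitz function on the unit sphere deviates from its mean by more than $t$ with probability $O(e^{-\Omega(nt^2)})$. For a nonnegative function, the mean may be replaced by the root mean square. Each event below fails with probability $e^{-\Omega(n^{1/4})}$, so a union bound over layers and pairs of layers applies.

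1) The matrix $U$ is Haar, so its entries have modulus at most $n^{-3/8}$. Given a row $w$, another row $w'$ is uniform on the unit sphere of $w^\perp$. The function $\|w\odot w'\|$ of $w'$ is $n^{-3/8}$-Lipschitz, with mean square $(1-\sum_jw_j^4)/(n-1)$. Taking $t=n^{-3/8}$ gives $\|w\odot w'\|^2=1/n+O(n^{-5/4})$. Also $\|w\odot w\|^2\le n^{-3/4}$. Since $M=U\odot U$ is doubly stochastic, bounding absolute row sums gives

$$\|M-\mathbf 1\mathbf 1^\mathsf{T}/n\|^2=\|MM^\mathsf{T}-\mathbf 1\mathbf 1^\mathsf{T}/n\|=O(n^{-1/4}).$$

2) Each of these $\ell_1$ norms is $\sqrt n$-Lipschitz in the row and has mean $(1+o(1))\sqrt{n/(2\pi)}$. Each entry of $W_0\bar x$ is $\sqrt n$-Lipschitz in the row and has mean zero.

3) Take $T_0$ consecutive layers and express them in the coordinates of their input. They act as successive projections onto $T_0$ independently rotated orthants. A fixed unit vector has mean square distance $1/2$ from each orthant. It is therefore within distance $1/2$ of all of them with probability $e^{-\Omega(nT_0)}$. Choose a large absolute constant $T_0$ and a $1/4$-net of the sphere of size at most $9^n$. It follows that every unit vector is at distance at least $1/4$ from one of the orthants.

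A projection onto a convex cone lowers the squared norm by the squared length of the step. The steps from a unit vector have total length at least $1/4$, so its squared norm drops by at least $1/(16T_0)$. Define $q$ by $q^{2T_0}=1-1/(16T_0)$. Since the layers are positively homogeneous and 1-Lipschitz,

$$\|\mu_m\|\le q^{T_0}\|\mu_{m-T_0}\|+\sum_{m-T_0<i\le m}\|e_i\|.$$

Iterating and using $q^{T_0}\ge1/2$ gives (8). □

We assume these properties from now on. The next lemma shows that LP-type bounds do not obstruct a sequence that has a little slack.

**Lemma 6.** *Let $Y$ be centred, with $\mathbb EY_{0j}^2\le(\epsilon/16)^2$ and $d_{ij}(Y)\ge2^{-i}\mathbb EY_{ij}^2$. Define $\mu$ by $\mu_0=\bar x$ and* (5). *Then $X=\mu+Y$ satisfies* (3) *for all LP-type bounds.*

*Proof.* We first show that $-\hat l_{ij}$ and $\hat u_{ij}$ are at least

$$\underline u_i:=(R/3)(\sqrt n/20)^{i-1}.$$

For $i=1$ this follows from Lemma 5(2). If it holds at layer $i$, each chord is at least $\underline u_i/2-|z|$ at the point $z$. On the true trajectory of $\bar x$, the pre-activations have modulus at most $n^{1/4}$ in layer 1 and $\sqrt n$ in later layers, hence at most $\underline u_i/8$. So (2) allows any set of activations of layer $i$ to be raised by $\underline u_i/4$. By Lemma 5(2), this moves any given pre-activation of layer $i+1$ by at least $\sqrt n\,\underline u_i/16$ in either direction. Since $\sqrt n\,\underline u_i/16-\sqrt n\ge\underline u_{i+1}$, the claim follows.

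Constraint (3a) holds by Lemma 1, and (3b) holds at the input. The equality in (3a) gives $\mathbb E\|X_i\|^2\le\mathbb E\|X_{i-1}\|^2$. Hence $\mu_{ij}$ and $|\nu_{ij}|$ are at most $m_i:=(1+\epsilon)\sqrt n$ for $i\ge2$. For $i=1$, (6) and Lemma 5(2) give the bound $m_1:=R/16$. In all cases $(1+2^{i+1})m_i\le\underline u_i$. Therefore

$$\mathbb EX_{ij}^2\le\mu_{ij}^2+2^i\mu_{ij}(\mu_{ij}-\nu_{ij})\le\mu_{ij}\underline u_i,\qquad \mu_{ij}\le\underline u_i/2-|\nu_{ij}|.$$

As $l_{ij}=0$, these imply (3b) and (3c). □

**Auxiliary SDP Problem.** Fix $\delta\in(0,0.01]$ and set

$$p=\lceil n/k\rceil,\qquad T=\lceil p^{0.95}\rceil,\qquad g=(1+14\delta)\pi^2/p^2.$$

*Stage $s$* consists of the layers $(s-1)T+1,\dots,sT$. The main step is the following.

**Proposition 7.** *Let $V$ be a $k$-cut system, let $L_0=ST<L$ for an integer $S\ge1$, and let $\chi=e^{-gL_0}$. There is a centred random sequence $A$ that obeys $V$, vanishes after layer $L_0$, and satisfies:*

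1) *$d_{ij}(A)\ge0$, $\ \mathbb EA_{0j}^2\le1$ and $\mathbb E\|A_i\|^2\le2ne^{-gi}$ for all $i,j$.*

2) *$\mathbb EA_{L_0j}^2\ge\chi/40$ for at least $n/40$ indices $j$.*

We prove this by duality, in the coordinates $y_i=O_i^\mathsf{T}A_i$. If $o_{ij}$ is the $j$-th row of $O_i$, written as a column, then

$$d_{ij}=-\mathbb E\big[\langle o_{ij},y_i\rangle\langle o_{ij},y_i-y_{i-1}\rangle\big].$$

Let $\mathcal T_s$ be the linear space of deterministic sequences that obey the cuts and vanish after layer $sT$. Let $\mathcal K$ be the set of covariances of centred random elements of $\mathcal T_S$ such that

$$d_{ij}\ge0\ \ (i\le L_0),\qquad \mathbb Ey_{0j}^2\le1,\qquad \mathbb E\|y_{sT}\|^2\le ne^{-gsT}\ \ (1\le s\le S).$$

Nonnegative slacks make $\mathbb E\|y_i\|^2$ non-increasing in $i$. So $\mathcal K$ is compact and convex, and its elements satisfy part 1 of the proposition because $e^{gT}\le2$.

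For $\theta\in[0,1]^n$, let $\Theta(y)=\sum_j\theta_j\langle o_{L_0j},y_{L_0}\rangle^2$. The dual of maximising $\mathbb E\,\Theta$ over $\mathcal K$ is

$$\inf_{\Lambda,\lambda,D\ge0}\ \sum_j\Lambda_j+n\sum_{s=1}^Se^{-gsT}\lambda_s\quad\text{subject to}\quad F\ge\Theta\ \text{ on }\mathcal T_S,\tag{9}$$

where

$$F(y)=\sum_j\Lambda_jy_{0j}^2+\sum_{s=1}^S\lambda_s\|y_{sT}\|^2+2\sum_{i=1}^{L_0}\sum_jD_{ij}\langle o_{ij},y_i\rangle\langle o_{ij},y_i-y_{i-1}\rangle .$$

The choice $\Lambda_j=3$, $\lambda_s=1$, $D_{ij}=2$ gives $F-\Theta\ge\|y_0\|^2+2\sum_{i\le L_0}\|y_i-y_{i-1}\|^2$. Thus (9) is strictly feasible and there is no duality gap.

**Propagating Prices.** Fix a feasible point of (9). For $\ell\ge1$, we call $\omega$ a *price for $(s,\ell)$* if $\mathcal T_s$ has a subspace of dimension at least $\ell$ on which $y\mapsto y_{sT}$ is injective and $F(y)\le\omega\|y_{sT}\|^2$. Every price is nonnegative, since $F\ge0$ on $\mathcal T_S\supseteq\mathcal T_s$.

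Set

$$r=\delta^{-4}n(1/T+n^{-1/9}),\qquad \Delta=\lfloor(1+\delta)kT\rfloor .$$

Since $n/k\le p\le n$, we have $r=o(kT)$. Hence $r+k(T+1)\le\Delta$.

**Lemma 8.** *Let $G_{ij}\in[0,1]$ be numbers on the neurons of one stage, with average $\bar G$. Then $M_G=\frac1T\sum_{i,j}G_{ij}o_{ij}o_{ij}^\mathsf{T}$ satisfies $\xi^\mathsf{T}M_G\xi\ge(\bar G-\delta^2)\|\xi\|^2$ on a subspace of codimension at most $r$.*

*Proof.* Let $G_i^0$ be the vector $(G_{ij})_j$ minus its mean. Then $M_G-\bar GI$ is the average of the $T$ matrices $O_i^\mathsf{T}\mathrm{diag}(G_i^0)O_i$. Each has squared Frobenius norm at most $n$. By Lemma 5(1), any two have inner product at most $n^{8/9}$. So $\|M_G-\bar GI\|_F^2\le\delta^4r$, and at most $r$ eigenvalues of $M_G$ lie below $\bar G-\delta^2$. □

The next lemma replaces the $nT$ multipliers of a stage by a single number.

**Lemma 9.** *For each stage $s\le S$ there is a number $\bar D_s\ge0$ such that:*

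1) *$8\delta^{-2}\bar D_s+\lambda_s$ is a price for $(s,n-\Delta)$.*

2) *If $\omega$ is a price for $(s-1,\ell)$, where $\ell>\Delta$, and $|\alpha|\le\delta^2$, then*

$$(1-\alpha)\omega+\Big(\alpha+(1+8\delta)\frac{\alpha^2}{4T}\Big)\bar D_s+\lambda_s$$

*is a price for $(s,\ell-\Delta)$.*

*Proof.* Order the neurons of the stage by $D_{ij}$. Call the first $\lceil\delta nT\rceil$ *low* and the last $\lceil\delta nT\rceil$ *high*. Let $D_-$ be the largest low multiplier and $D_+$ the smallest high one. Let $\tilde D_{ij}$ be $D_{ij}$ clipped to $[D_-,D_+]$, and let $\bar D_s$ be the average of the $\tilde D_{ij}$.

In both parts we fill in stage $s$ of a sequence from $\mathcal T_{s-1}$. Only $k(T+1)$ cuts involve this stage. Imposing them, together with one use of Lemma 8, costs at most $\Delta$ dimensions.

1) Let $G$ be the indicator of the low neurons, and take $\xi$ in the subspace given by Lemma 8. Starting from the zero sequence, put $y_i=y_{i-1}+\frac1T\sum_jG_{ij}\langle o_{ij},\xi\rangle o_{ij}$ within the stage. Then $\|y_i\|\le\|\xi\|$ and $\|y_{sT}\|=\|M_G\xi\|\ge\delta\|\xi\|/2$. Only low neurons contribute to the last sum in $F$. That sum is therefore at most $2D_-\|\xi\|^2\le8\delta^{-2}\bar D_s\|y_{sT}\|^2$.

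2) Define

$$\phi(D)=\max_{|t|\le\delta^2/T}\big[\omega(2t+t^2)-2Dt(1+t)\big].$$

This function is convex and nonnegative. It vanishes at $D=\omega$, because $\omega\ge0$. Hence it is monotone on each side of $\omega$.

Let $t_{ij}$ be a maximiser for $D_{ij}$. Extend each sequence in the subspace that witnesses $\omega$ by

$$z_{ij}=\langle o_{ij},y_{i-1}\rangle,\qquad \langle o_{ij},y_i\rangle=(1+t_{ij})z_{ij}.$$

Each step is invertible, and $\|y_i\|^2-\|y_{i-1}\|^2=\sum_j(2t_{ij}+t_{ij}^2)z_{ij}^2$. Telescoping over the stage gives

$$F(y)\le(\omega+\lambda_s)\|y_{sT}\|^2-\sum_{i,j}\phi(D_{ij})z_{ij}^2.\tag{10}$$

Let $G_{ij}=\min\{\phi(D_{ij}),\phi(\tilde D_{ij})\}$. We claim that

$$\bar G\ge(1-2\delta)\phi(\bar D_s),\qquad \max G\le\bar G/\delta.\tag{11}$$

If $\omega\in[D_-,D_+]$, then $G=\phi(\tilde D)$ everywhere. If $\omega>D_+$, this can fail only on the high neurons, where $\phi(\tilde D)$ takes its smallest value. The case $\omega<D_-$ is symmetric. The exceptions form a fraction at most $2\delta$, so Jensen's inequality gives the first bound. In every case $G$ attains its maximum on all low neurons or on all high neurons, which gives the second.

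If $\bar G>0$, apply Lemma 8 to $G/\max G$ and require $y_{sT}$ to lie in the resulting subspace. Then

$$\sum_{i,j} G_{ij}\langle o_{ij},y_{sT}\rangle^2\ge(1-\delta)T\bar G\|y_{sT}\|^2 .$$

This is trivial if $\bar G=0$. Throughout the stage,

$$\|y_{i-1}-y_{sT}\|\le\big((1-\delta^2/T)^{-T}-1\big)\|y_{sT}\|\le2\delta^2\|y_{sT}\|.$$

Minkowski's inequality and (11) now give

$$\sum_{i,j}G_{ij}z_{ij}^2\ge\big(\sqrt{1-\delta}-2\delta^{3/2}\big)^2T\bar G\|y_{sT}\|^2\ge T'\phi(\bar D_s)\|y_{sT}\|^2,$$

where $T'=(1-2\delta)^3T$. By (10), $\omega-T'\phi(\bar D_s)+\lambda_s$ is a price for $(s,\ell-\Delta)$.

Finally take $t=\sqrt{1+\alpha/T'}-1$. Then $T'(2t+t^2)=\alpha$ and $|t|\le|\alpha|/((2-\delta)T')\le\delta^2/T$. The definition of $\phi$ gives

$$\omega-T'\phi(\bar D_s)\le(1-\alpha)\omega+(\alpha+T't^2)\bar D_s,$$

and $T't^2\le(1+8\delta)\alpha^2/(4T)$. □

We now average the prices over dimensions, with weights chosen so that $\bar D_s$ drops out. The weights come from the extremal vector of the discrete Wirtinger inequality (Fan, Taussky, and Todd 1955).

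*Proof of Proposition 7.* Let $N$ be the largest integer with $N\Delta<n$. Then $NT\sim p/(1+\delta)$ and $N=\Theta(p^{0.05})$.

*Weights.* Put $N_0=\lceil\sqrt N\rceil$ and $N'=N+1-2N_0$. Define a probability distribution on $\mathbb Z$ by

$$\psi_a=\frac2{N'}\sin^2\frac{\pi(a-N_0)}{N'}\quad(N_0\le a\le N_0+N'),$$

and $\psi_a=0$ elsewhere. Direct calculation gives

$$\sum_a(\sqrt{\psi_{a+1}}-\sqrt{\psi_a})^2=4\sin^2\frac{\pi}{2N'}\le\frac{\pi^2}{N'^2}.$$

Let $w$ be the convolution of $\psi$ with the probability distribution proportional to $e^{-\delta^2|a|/4}$. Then $w$ is symmetric about $(N+1)/2$ and bounded by $3/N$. Consecutive weights have ratio between $e^{-\delta^2/4}$ and $e^{\delta^2/4}$. The mass outside $\{2,\dots,N-1\}$ is $O(e^{-\delta^2\sqrt N/4})=o(1/(TN^2))$. Since $(\sqrt x-\sqrt y)^2$ is jointly convex, convolution does not increase the displayed sum. Consequently

$$\sum_a\frac{(w_{a+1}-w_a)^2}{w_{a+1}}\le(1+\delta)\frac{4\pi^2}{N'^2}.\tag{12}$$

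*Recursion.* Set

$$\beta=\frac{(1+11\delta)\pi^2}{TN^2},\qquad \alpha_a=1-(1+\beta)\frac{w_a}{w_{a+1}}.$$

Then $|\alpha_a|\le\delta^2$ and $\beta\le gT$. For $1\le a\le N$ we define prices $\omega_{s,a}$ for $(s,n-a\Delta)$.

Let $\omega_{0,a}$ be the $(n-a\Delta+k)$-th smallest $\Lambda_j$. This is a price because $\mathcal T_0$ imposes only $k$ conditions on $y_0$. For $s\ge1$, obtain $\omega_{s,1}$ from Lemma 9(1). Obtain $\omega_{s,a+1}$ from $\omega_{s-1,a}$ by Lemma 9(2) with $\alpha=\alpha_a$.

Let $H_s=\sum_{a=1}^Nw_a\omega_{s,a}$. Since $\omega_{s-1,N}\ge0$,

$$H_s\le(1+\beta)H_{s-1}+\lambda_s+\kappa\bar D_s,$$

where

$$\kappa=\frac{8w_1}{\delta^2}+\sum_{a=1}^{N-1}w_{a+1}\alpha_a+\frac{1+8\delta}{4T}\sum_{a=1}^{N-1}w_{a+1}\alpha_a^2 .$$

The first term is $o(\beta)$. The second telescopes to $w_N-w_1-\beta\sum_{a=1}^{N-1}w_a=-(1-o(1))\beta$. By (12), Minkowski's inequality and $\beta=o(1/N)$, the third is at most $(1+10\delta)\pi^2/(TN^2)$. Hence $\kappa\le0$, and

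$$\chi H_S\le H_0+\sum_{s=1}^Se^{-gsT}\lambda_s.\tag{13}$$

*End points.* Each $\omega_{0,a}$ is at most the average of the next $\Delta-k$ values of $\Lambda_j$ in increasing order. These groups are disjoint, so

$$H_0\le\frac{3}{N(\Delta-k)}\sum_j\Lambda_j\le\frac4n\sum_j\Lambda_j.$$

Suppose that at most $n/4$ of the $\theta_j$ are below $1/2$. Any subspace of dimension above $n/4$ contains a nonzero sequence that vanishes on those neurons of layer $L_0$. As $F\ge\Theta$, every price for $(S,\ell)$ with $\ell>n/4$ is at least $1/2$. This covers all $a\le(N+1)/2$, so $H_S\ge1/5$. By (13), every feasible point of (9) has value at least $n\chi/20$. Hence $\max_{\mathcal K}\mathbb E\,\Theta\ge n\chi/20$.

For all other $\theta$ we have $\sum_j(1-\theta_j)\chi\ge n\chi/8$. The minimax theorem therefore gives

$$\max_{\mathcal K}\sum_j\min\{\mathbb EA_{L_0j}^2,\chi\}=\min_\theta\max_{\mathcal K}\Big[\mathbb E\,\Theta+\sum_j(1-\theta_j)\chi\Big]\ge\frac{n\chi}{20}.$$

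At a maximiser, at least $n/40$ of the terms are at least $\chi/40$. □

**Application to NN Verification.** It remains to turn variance into an error in the objective. We carry the variance linearly through a final stretch of layers, over which the means decay.

*Proof of Theorem 3 and Corollary 4.* Choose $L_0=ST$ with $T\le L-L_0<2T$. Since $L\ge n/k$, we have $L_0\ge T$. Let $\tau_i=\prod_{m=1}^i(1+2^{-m})^{-1}\in[1/e,1]$, and fix $V$.

*Construction.* Scaling the layers by positive constants maps $k$-cut systems to $k$-cut systems. Applying Proposition 7 to a rescaled system, we obtain $A$ such that $(\tau_iA_i')$ obeys $V$, where $A'$ is $A$ with layer $L_0$ halved. All slacks of $A'$ are nonnegative. On a set $J_0$ of at least $n/40$ indices,

$$d_{L_0j}(A')\ge\tfrac14\mathbb EA_{L_0j}^2\ge\chi/160.$$

For $\xi$ supported on $J_0$, define $B_i=0$ for $i<L_0$, and

$$B_{L_0}=\xi,\qquad B_i=W_{i-1}B_{i-1}\ \ (L_0<i<L),\qquad B_L=\tfrac12\mathbf 1_J\odot W_{L-1}B_{L-1}.$$

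The sequence $(\tau_iB_i)$ obeys $V$ once $\xi$ satisfies at most $2kT=o(n)$ linear conditions. Let $\Pi$ be the orthogonal projection onto the space of such $\xi$. Take $\xi$ centred Gaussian with covariance $\chi\Pi/160$, independent of $A$.

Slacks add over independent centred sequences. The slacks of $B$ can be negative only on $J_0$ in layer $L_0$, where they are at least $-\chi/160$. So $A'+B$ has nonnegative slacks. Put $Y_i=(\epsilon/16)\tau_i(A_i'+B_i)$. Then $Y$ obeys $V$, and

$$d_{ij}(Y)=(\epsilon/16)^2\tau_i\tau_{i-1}\,d_{ij}(A'+B)+2^{-i}\mathbb EY_{ij}^2.\tag{14}$$

By Lemma 6, $Y$ yields a point satisfying (3) and (4).

*Variance at the last layer.* Let $U=O_LO_{L_0}^\mathsf{T}$. By Lemma 5(1),

$$\sum_{j\in J}(U\Pi U^\mathsf{T})_{jj}\ge\mathbf 1_J^\mathsf{T}(U\odot U)\mathbf 1_{J_0}-2kT\ge\frac n{160}-o(n).$$

Each summand lies in $[0,1]$, so it is at most its square root. Thus

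$$\sum_{j\in J}(\mathbb EY_{Lj}^2)^{1/2}=\Omega(\epsilon n\sqrt\chi).\tag{15}$$

By Cauchy–Schwarz, $\mathrm{def}_L(V)=\Omega(R\sqrt\chi)$.

*Means.* For $i\le L_0$, (6) and Proposition 7 give $\|e_i\|^2\le R^2\chi e^{g(L_0-i)}$. For $L_0<i<L$ the slacks of $A'+B$ vanish, so (14) gives $\|e_i\|^2\le2^{-i}R^2\chi$. Since $g\to0$ and $T\to\infty$, (8) yields $\|\nu_L\|=\|\mu_{L-1}\|=o(R\sqrt\chi)$.

At the last layer, $d_{Lj}(Y)\ge\mathbb EY_{Lj}^2$ for $j\in J$, and $d_{Lj}(Y)=0$ otherwise. By (5), $|\mu_{Lj}-\sqrt{d_{Lj}(Y)}|\le|\nu_{Lj}|$. With (15) we obtain

$$c^\mathsf{T}\mu_L\le-\frac{\|c\|}{2\sqrt n}\sum_{j\in J}\sqrt{d_{Lj}(Y)}+\|c\|\|\nu_L\|\le-\Omega(\|c\|R\sqrt\chi).$$

For the true network, (8) with $e_i=0$ gives

$$|\gamma^*-c_0|\le2\|c\|q^L(1+\epsilon)\sqrt n,\tag{16}$$

which is $o(\|c\|R\sqrt\chi)$. Hence $\mathrm{gap}(V)=\Omega(\|c\|Re^{-gL/2})$. The constants in $\Omega(\cdot)$ are absolute, and $\delta$ is arbitrary. This proves both lower bounds.

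*Upper bounds.* Theorem 2 bounds the defect for Algorithm 1, and gives $\|e_i\|\le\rho^{i-2}R$ at every feasible point. Since $\rho\to1$, (8) gives $\|\mu_L\|=O(\rho^LR)$. With (16), the gap is $O(\|c\|\rho^LR)$. The inequality $\rho\le\exp(-\pi^2/(2p^2))$ completes the proof of Theorem 3.

Without cuts, the same argument with $\|e_i\|\le R/2$ bounds the gap by $O(\|c\|R)$. Comparing this with the lower bound proves Corollary 4. □

## Conclusions

We determined the rate at which layer-wise non-convex cuts can enforce the rank-one conditions of the layer SDP. With one cut per layer, a simple queue of directions gives the factor $\cos(\pi/n)$ per layer on every network. On random orthogonal networks, no choice of cuts improves the exponent asymptotically, for either the defect or the gap. The gain is quadratic in the number of cuts per layer, so on these networks a fixed number of cuts is better concentrated than spread evenly.

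The lower bound assumes LP-type activation bounds and the constraints (3). It does not cover SDP-tightened bounds or additional product constraints. The exact rate when $k$ is a fixed fraction of $n$, and the rate for Gaussian weights, remain open.
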